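# The Price of Containing the True Model in Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DSEE algorithm of Gupta and Srivastava plans against the worst transition kernel in a confidence set. We determine how much can be gained by redesigning that set. With $S$ states, $A$ actions and effective horizon $H$, every confidence set built from transitions alone, of any shape, needs $\Omega(S^2AH^3/\epsilon^2)$ samples for robust planning to be $\epsilon$-optimal from each state. Hellinger balls attain this bound. Shape does matter when the optimal policy spends at most a fraction $\kappa$ of its time in any one state. Rectangular sets still need the same number of samples, whereas the best coupled sets need $\kappa$ times as many, up to logarithms. We also find the optimal regret of DSEE over all such sets and all epoch lengths.

## I. Introduction

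A common route to safe reinforcement learning (RL) is to construct a set that contains the true transition kernel with high probability and then solve a robust Markov decision process (MDP) over it [2]–[4]. A single such set certifies a lower bound on the value of every policy under every reward. The set is usually *rectangular*, that is, a product over states, because dynamic programming then applies.

Gupta and Srivastava [1] take this route in their Deterministic Sequencing of Exploration and Exploitation (DSEE) algorithm. With $L^1$ balls, their analysis asks for $O(H^4(S+\log(SA/\delta))/\epsilon^2)$ samples per state-action pair and gives regret $O(T^{2/3}\log T)$. In contrast, planning in the empirical model needs only $\tilde O(H^3/\epsilon^2)$ samples per pair for small $\epsilon$ [5], [6]. We ask how much of this gap of $SH$ a better set can remove.

The same gap appears in offline RL, where the minimax sample size is $\tilde\Theta(SC^*H^3/\epsilon^2)$ for concentrability coefficient $C^*$ [7]. Rectangular confidence sets are known to achieve $\tilde O(S^2C^*H^4/\epsilon^2)$ [8], [9], and the authors of [8] suggest that a variance-based analysis may improve this. The coupled set of [10] gives $\tilde O(S^2AC^*H^4/\epsilon^2)$. In [9], the minimax rate is reached asymptotically, but with a set that need not contain the truth.

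Confidence regions can be wider than a given decision requires, by about the square root of the dimension [11]–[13]. However, a wide set need not produce a poor policy, since it may lower the values of all policies equally. The reward-free lower bound of [14] does not settle our question either. It concerns accuracy for all rewards simultaneously, whereas we require accuracy for one fixed reward.

Our contributions are threefold: (i) we prove that no set removes the factor $S$ from Theorem 1 of [1], while one factor $H$ can be removed; (ii) we determine the statistical price of rectangularity, and show that in offline RL a convex coupled confidence set attains the minimax rate while every rectangular one loses a factor $S$, up to logarithms; and (iii) we obtain matching regret bounds for DSEE. For fixed confidence and $\log A=O(S)$, the sample sizes per pair are as follows.

| Confidence set | Every initial state | Occupancy at most $\kappa$ |
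|---|---|---|
| $L^1$ balls [1] | $O(SH^4/\epsilon^2)$ | $O(SH^4/\epsilon^2)$ |
| Best rectangular set | $\Theta(SH^3/\epsilon^2)$ | $\Theta(SH^3/\epsilon^2)$ |
| Best set of any shape | $\Theta(SH^3/\epsilon^2)$ | $\tilde\Theta(\kappa SH^3/\epsilon^2)$ |

Our hard instances borrow paired perturbations from [15], sign-pattern rewards from [14], and self-loops from [5]. To these we add a safe policy whose value no uncertainty set can lower. Our coupled set shares a deviation budget among states, an idea found in [16]. Its analysis adapts the total-variance arguments of [5], [17].

Section II formulates the problem, Section III describes the algorithms and two confidence sets, Section IV contains the results and proofs, and Section V concludes.

## II. Background and Problem Formulation

Consider an MDP with $S$ states, $A\ge2$ actions, discount factor $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$. A pair $z=(s,a)$ has reward $r(z)\in[0,1]$ and next-state distribution $P_z$. Policies are stationary and may be randomized. We write $V_Q^\pi(\mu)$ for the value of $\pi$ under kernel $Q$ and initial distribution $\mu$. The *loss* of $\pi$ at $\mu$ is $V_P^*(\mu)-V_P^\pi(\mu)$. For a distribution $q$ and a function $f$, let $qf=\sum_s q(s)f(s)$. The letters $c,C$ denote positive absolute constants.

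The occupancy of $\pi$ under $P$, started from $\mu$, is
$$d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbf P(s_t=s).$$
An instance $(P,r,\mu)$ is *$\kappa$-diffuse* if some deterministic optimal policy $\pi^*$ has $\max_s d^{\pi^*}(s)\le\kappa$.

Given a nonempty set $\mathcal U$ of kernels, a policy is *robust at $\mu$* if it maximizes
$$\underline V^\pi(\mu)=\inf_{Q\in\mathcal U}V_Q^\pi(\mu).$$
The set is *rectangular* if $\mathcal U=\prod_s\mathcal U_s$, where $\mathcal U_s$ constrains the rows at state $s$. This includes products over pairs. For a compact product over pairs, the robust Bellman equation yields one policy that is robust at every state [2], [3].

**Definition 1 (*Honest set estimator*).** A set estimator repeatedly chooses a pair $z$, using its past observations and private randomness, and observes a next state drawn from $P_z$. At an almost surely finite stopping time $\tau$, it returns a nonempty set $\mathcal U$ of kernels. It does not observe rewards. It is *$\delta$-honest* if $\mathbf P(P\in\mathcal U)\ge1-\delta$ for every kernel $P$ under which the uniform policy is irreducible.

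This definition covers simulators, single trajectories and offline data. It places no restriction on the shape of $\mathcal U$.

The planner is given $r$. On deterministic rewards, the reward intervals of [1] lower all rewards equally and leave the policy unchanged, so this convention loses nothing in the lower bounds. Our loss upper bounds hold for all rewards simultaneously, so substituting an estimate within $\eta$ of $r$ adds at most $2H\eta$.

**Definition 2 (*Cumulative regret* [1]).** If $\pi_t$ is the policy in use at time $t$, then $\mathbf R_T=\sum_{t=1}^T\|V_P^*-V_P^{\pi_t}\|_\infty$.

## III. Robust DSEE Algorithms

For the regret analysis we quantify the ergodicity assumption of [1]. Let $\mathcal M(\phi,L)$ consist of the MDPs whose chain of state-action pairs, under the uniform policy, satisfies:

- **(A1)** It is irreducible, and all its stationary probabilities are at least $\phi$.
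- **(A2)** All its expected hitting and return times are at most $L$.

The following scheme is DSEE with its design choices left free. These choices may depend on $T$, $\phi$ and $L$.

> **Algorithm 1: Robust DSEE**
>
> **Input:** initial state $s_0$; integers $\beta_j\ge1$; $\frac14$-honest estimators $(\tau_j,\mathcal U_j)$ that read one trajectory of the uniform policy from $s_0$, with $\tau_1\le\tau_2\le\cdots$.
>
> For $j=1,2,\ldots$:
> 1. Play uniformly random actions until the last recorded state (initially $s_0$) is reached.
> 2. Continue to play uniformly, now recording, until the record holds $\tau_j$ transitions.
> 3. Compute $\mathcal U_j$, and follow a policy that is robust at $s_0$ for $\beta_j$ steps.

Steps 1 and 2 are exploration, and step 3 is exploitation. Because of step 1, the record is a single trajectory of the uniform policy, and its law does not depend on the rewards.

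We use two sets. Let $\hat P_z$ be the empirical distribution of the first $n_z$ transitions from $z$, where $n_z$ is fixed in advance. These samples are independent. If a pair has no samples, set $n_z=1$ and let $\hat P_z$ be any fixed distribution.

For equal counts $n_z=n$, the *Hellinger set* is
$$\mathcal U^{\rm hel}=\{Q:\ h(Q_z,\hat P_z)\le\rho\ \text{ for all }z\},$$
where $h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$, $\rho=\sqrt{2\Lambda/n}$ and $\Lambda=S\log2+\log(SA/\delta)$.

For general counts, put $\bar n=\max_z n_z$ and $\psi(x,v)=x^2/(v+|x|)$, with $\psi(0,0)=0$. Define
$$Z_z(Q,f)=n_z\,\psi\big((\hat P_z-Q_z)f,\ \mathrm{Var}_{Q_z}f\big).$$
The *coupled set* is
$$\mathcal U^{\rm cpl}=\Big\{Q:\ \sum_s\max_a Z_{s,a}(Q,f)\le\Gamma\ \text{ for all }f\in[0,1]^S\Big\},$$
where $\Gamma=4[S\log(10A\bar n)+\log(1/\delta)]$. Each row may deviate substantially in some direction $f$, but the rows cannot all deviate in the same direction.

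## IV. Analysis of Robust DSEE Algorithms

All lower bounds assume $S\ge2^{13}$ and, where $\epsilon$ appears, $\epsilon\le H/512$. We have not optimized constants.

**Theorem 1 (*Sample size for sets of any shape*).**

(i) If $n\ge18H^3\Lambda/\epsilon^2$, then with probability at least $1-\delta$ the set $\mathcal U^{\rm hel}$ contains $P$ and, for every reward, its robust policy has loss at most $\epsilon$ at every state.

(ii) Consider a $\delta$-honest estimator. Suppose that for each fixed $(P,r,s)$, with probability at least $1-\delta'$, some policy robust at $s$ has loss at most $\epsilon$ at $s$. Then for some $P$,
$$\mathbb E\tau\ \ge\ c\,\big(1-\delta-\delta'-3e^{-S/640}\big)\,\frac{S^2AH^3}{\epsilon^2}.$$

The proof rests on Lemmas 1–3. The first gives the upper bound.

**Lemma 1 (*Loss for the Hellinger set*).** Let $D=\max_z h(\hat P_z,P_z)$. Then $\mathbf P(D>\rho)\le\delta$ and $\mathbb ED\le\rho$. For every reward, the robust policy of $\mathcal U^{\rm hel}$ has loss at most $(\rho+2D)H^{3/2}$ at every state.

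*Proof.* For the empirical distribution $\hat q$ of $n$ samples from a distribution $q$ on $S$ points, Agrawal [18] proves
$$\mathbb Ee^{t\,\mathrm{KL}(\hat q\|q)}\le(1-t/n)^{-(S-1)},\qquad 0\le t<n.$$
Since $h^2\le\mathrm{KL}$, taking $t=n/2$ gives $\mathbb Ee^{nD^2/2}\le SA2^S=\delta e^\Lambda$. Markov's and Jensen's inequalities give the first two claims.

Consider two kernels with $\max_z h(Q_z,Q'_z)=\eta$. Under any policy, the laws of their $t$-step histories have Hellinger affinity at least $(1-\eta^2/2)^t$, by induction on $t$. Their total variation distance is therefore at most $[1-(1-\eta^2/2)^{2t}]^{1/2}\le\eta\sqrt t$. Hence
$$\|V_Q^\pi-V_{Q'}^\pi\|_\infty\le\eta\sum_t\gamma^t\sqrt t\le\eta H^{3/2}.$$
Since $\hat P\in\mathcal U^{\rm hel}$, the robust policy $\hat\pi$ satisfies
$$V_P^{\hat\pi}+DH^{3/2}\ge V_{\hat P}^{\hat\pi}\ge\underline V^{\hat\pi}\ge\underline V^{\pi^*}\ge V_P^*-(\rho+D)H^{3/2}.\qquad\blacksquare$$

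All our lower bounds use one family of MDPs. Let
$$m=\lfloor S/4\rfloor,\quad k=S-2m,\quad p=1/H,\quad \theta\in(0,1/2],\quad\lambda\in(0,p].$$
The states consist of a set $X$ of size $k$ and the set $Y=\{1,\ldots,m\}\times\{\pm1\}$. The actions are $0,\ldots,A-1$. A *gamble* is a pair $z=(x,a)$ with $x\in X$ and $a\ne0$. Each gamble has a sign vector $\sigma^z\in\{\pm1\}^m$. The kernel $P_\sigma$ is as follows.

- Action $0$ at $x\in X$ stays at $x$.
- A gamble $z$ stays in place with probability $1-p$, and moves to $(i,\xi)\in Y$ with probability $\frac p{2m}(1+\theta\xi\sigma_i^z)$.
- Every action at $y\in Y$ stays at $y$ with probability $1-\lambda$, and otherwise moves to a uniform state of $X$.

The uniform policy is irreducible under every $P_\sigma$. Set
$$n_0=\frac{mH}{64\theta^2},\qquad\zeta=3e^{-m/128}.$$
Our assumption on $S$ gives $m\ge S/5$ and $S\zeta\le1/8$.

**Lemma 2 (*Honest sets are wide in a random direction*).** Partition the gambles into blocks. Give all gambles in a block $B$ a common uniform sign vector $\sigma^B$, independently across blocks. Run any set estimator on $P_\sigma$, and let $N_B$ count its samples from $B$. Let $\Sigma_B$ consist of the vectors $v$ such that $\mathcal U$ contains some $P_{\tilde\sigma}$ with $\tilde\sigma^z=v$ for all $z\in B$. For an independent uniform $b\in\{\pm1\}^m$, define
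$$E_B=\big\{\langle\sigma^B,b\rangle\ge-m/8,\ \text{ and }\langle v,b\rangle\le-m/2\text{ for some }v\in\Sigma_B\big\}.$$
Then $\mathbf P(P_\sigma\in\mathcal U,\ N_B\le n_0,\ E_B^c)\le\zeta$.

*Proof.* Condition on the signs of the other blocks. Let $\mathbf P_0$ be the law of the experiment when $\sigma^B$ is replaced by the zero vector. Let $\ell_v(t)$ be the likelihood ratio of $\sigma^B=v$ against $\mathbf P_0$ after $t$ samples.

The likelihood ratio of one sample from $B$ has second moment $1+p\theta^2$. Thus $\ell_v(t)^2(1+p\theta^2)^{-N_B(t)}$ is a nonnegative $\mathbf P_0$-martingale with mean one. Optional stopping and Fatou's lemma give
$$\mathbb E_0[\ell_v(\tau)^2\,\mathbf 1\{N_B\le n_0\}]\le e^{n_0p\theta^2}=e^{m/64}.$$
Let $F=\{N_B\le n_0,\ |\Sigma_B|\le2^me^{-m/32}\}$. The Cauchy–Schwarz inequality, applied jointly over $v$ and the data, yields
$$\mathbf P(\sigma^B\in\Sigma_B,\,F)=2^{-m}\sum_v\mathbb E_0[\ell_v(\tau)\mathbf 1\{v\in\Sigma_B\}\mathbf 1_F]\le\big(e^{m/64}e^{-m/32}\big)^{1/2}=e^{-m/128}.$$
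Note that $P_\sigma\in\mathcal U$ implies $\sigma^B\in\Sigma_B$.

Next, condition on an outcome with $|\Sigma_B|>2^me^{-m/32}$. The vector $b$ is still uniform. Let $G$ be the Hamming distance from $-b$ to $\Sigma_B$. McDiarmid's inequality gives
$$e^{-m/32}<\mathbf P(G=0)\le e^{-2(\mathbb EG)^2/m},$$
so $\mathbb EG\le m/8$. A second application gives $\mathbf P(G>m/4)\le e^{-m/32}$. When $G\le m/4$, some $v\in\Sigma_B$ has $\langle v,b\rangle\le-m/2$.

Finally, Hoeffding's inequality gives $\mathbf P(\langle\sigma^B,b\rangle<-m/8)\le e^{-m/128}$. The three error probabilities sum to at most $\zeta$. $\blacksquare$

We now choose rewards that turn width into loss. Call the states $(i,b_i)$ *good*, and put
$$u=\frac1{2(1-\gamma+\gamma\lambda)}\in\Big[\frac H4,\frac H2\Big],\qquad g=\frac{\gamma pu}2\in\Big[\frac1{16},\frac14\Big].$$
Let $O$ be a set of gambles with at most one at each state. The reward $r_{b,O}$ is defined as follows.

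- Action $0$ earns $1$ at good states and $1/2$ at all other states.
- Each gamble in $O$ earns $1/2-g(1-\theta/4)$.
- Every other pair earns $0$.

**Lemma 3 (*Width forces loss*).** Let $\mu$ be supported on states that have a gamble in $O$. Suppose that $\mathcal U$ contains some $P_{\tilde\sigma}$ such that
$$\langle\sigma^z,b\rangle\ge-m/8\quad\text{and}\quad\langle\tilde\sigma^z,b\rangle\le-m/2\qquad\text{for all }z\in O.$$
Then in the MDP $(P_\sigma,r_{b,O})$, every policy robust at $\mu$ has loss greater than $\theta H/256$ at $\mu$.

*Proof.* Let $\pi_0$ always play action $0$. It earns at least $1/2$ at every step under every kernel. Hence, whatever $\mathcal U$ is,
$$\underline V^{\pi_0}(\mu)\ge H/2.\tag{1}$$
Under every kernel of the family, its value is $V^0(s)=H/2+u\,\mathbf 1\{s\text{ is good}\}$. For such a kernel $Q$, define $\mathrm{Adv}_Q(s,a)=r(s,a)+\gamma Q_{s,a}V^0-V^0(s)$. Telescoping gives
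$$V_Q^\pi(\mu)-H/2=\mathbb E_Q^\pi\sum_t\gamma^t\,\mathrm{Adv}_Q(s_t,a_t).\tag{2}$$

Action $0$ has advantage zero. The other actions in $Y$ have advantage at most $-1/2$. Under $P_\sigma$, a gamble $z$ reaches a good state with probability $\frac p2(1+\theta\langle\sigma^z,b\rangle/m)$. Its advantage is therefore at most $-1/2+g(1+\theta)<0$ if $z\notin O$, and it equals
$$g\theta\Big(\frac14+\frac{\langle\sigma^z,b\rangle}m\Big)\qquad\text{if }z\in O.\tag{3}$$
The same formulas hold with $\tilde\sigma$ in place of $\sigma$.

Under $P_{\tilde\sigma}$, every nonzero action thus has strictly negative advantage. By (1), a robust policy has value at least $H/2$ under this kernel. By (2), it must play action $0$ throughout the support of $\mu$. Its true value is then exactly $H/2$.

Now consider the policy that plays the gambles in $O$, and action $0$ elsewhere. Under $P_\sigma$ all its advantages are nonnegative, and (3) is at least $\theta/128$. Its expected discounted time before leaving the initial state is $1/(1-\gamma(1-p))>H/2$. By (2), its value exceeds $H/2+\theta H/256$. $\blacksquare$

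***Proof of Theorem 1.*** Part (i) follows from Lemma 1, since $3\rho H^{3/2}\le\epsilon$.

For part (ii), take $\lambda=p$ and $\theta=256\epsilon/H$, so that
$$n_0=2^{-22}\,mH^3/\epsilon^2.\tag{4}$$
Use singleton blocks, and fix a gamble $z=(x,a)$. On $E_z$, Lemma 3 with $O=\{z\}$ shows that every policy robust at $x$ loses more than $\epsilon$. Averaging the assumed guarantee over $(\sigma,b)$ gives $\mathbf P(E_z)\le\delta'$. Honesty and Lemma 2 then give
$$\mathbf P(N_z>n_0)\ge1-\delta-\delta'-\zeta.$$
The law of the data does not depend on which $z$ was fixed. We may therefore sum over the $k(A-1)\ge SA/4$ gambles. This proves the bound on average over $\sigma$, and hence for some $\sigma$. $\blacksquare$

**Remark 1 (*Sets that read the rewards*).** Some restriction on the use of rewards is necessary. Suppose an algorithm returns $\hat\pi$ and $\hat V$ with $V_P^*-\epsilon\le\hat V\le V_P^{\hat\pi}$. Then $\{Q:V_Q^{\hat\pi}\ge\hat V\}$ contains $P$, and its robust policies lose at most $\epsilon$. Such a set only encodes a policy that has already been found.

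In Theorem 1, a single row determines the loss. When many rows contribute, their errors can cancel. A coupled set can exploit this cancellation, and a rectangular set cannot.

**Theorem 2 (*Price of rectangularity*).** Let $\kappa\in[4/S,1]$. Consider estimators that draw $n$ samples from each pair. They may know $\kappa$ and $\mu$.

(i) The set $\mathcal U^{\rm cpl}$ is convex and $\delta$-honest. Suppose $n\ge36\kappa H^3\Gamma/\epsilon^2$, which holds for some $n=\tilde O(\kappa SH^3/\epsilon^2)$. Whenever the set contains $P$, its robust policies have loss at most $\epsilon$ on all $\kappa$-diffuse instances $(P,r,\mu)$.

(ii) If $n\le c\kappa SH^3/\epsilon^2$, then every $\delta$-honest estimator has a $\kappa$-diffuse instance on which, with probability at least $7/8-\delta$, every robust policy loses more than $\epsilon$.

(iii) For estimators that return rectangular sets, the conclusion of (ii) holds whenever $n\le cSH^3/\epsilon^2$.

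Part (i) follows from the next two lemmas, which allow unequal counts.

**Lemma 4 (*Coverage of the coupled set*).** The set $\mathcal U^{\rm cpl}$ is convex, contains $\hat P$, and contains $P$ with probability at least $1-\delta$.

*Proof.* The function $\psi$ is the perspective of the convex function $x^2/(1+|x|)$, so it is jointly convex. It is also nonincreasing in $v$, and $\mathrm{Var}_qf$ is concave in $q$. Thus $Z_z(Q,f)$ is convex in $Q$. It vanishes at $Q=\hat P$.

Fix $f$. Bernstein's inequality gives $\mathbf P(Z_z(P,f)\ge t)\le2e^{-t/2}$, and hence $\mathbb Ee^{Z_z(P,f)/4}\le3$. The last bound also holds for a pair without samples, where $Z_z\le1$. Independence across states gives
$$\mathbb E\exp\Big(\frac14\sum_s\max_aZ_{s,a}(P,f)\Big)\le(3A)^S.$$
At most $(2\bar n)^S$ functions take values in $\{0,1/\bar n,\ldots,1\}$. With probability at least $1-\delta$, all of them satisfy
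$$\sum_s\max_aZ_{s,a}(P,f)\le4[S\log(6A\bar n)+\log(1/\delta)].$$

Rounding an arbitrary $f$ down to this grid changes each of $(\hat P_z-P_z)f$ and $\mathrm{Var}_{P_z}f$ by at most $1/\bar n$. Since $\psi$ is $1$-Lipschitz in each argument, the sum changes by at most $2S\le4S\log(10/6)$. $\blacksquare$

**Lemma 5 (*Loss for the coupled set*).** Let $P,Q\in\mathcal U^{\rm cpl}$. For every reward, initial distribution $\mu$ and deterministic policy $\pi$,
$$|V_P^\pi(\mu)-V_Q^\pi(\mu)|\le6\sqrt{H^3\Delta},\qquad\text{where }\ \Delta=\Gamma\max_s\frac{d^\pi(s)}{n_{s,\pi(s)}}.$$

*Proof.* The claim is trivial if $H\Delta>1/36$, so assume otherwise. Write $d=d^\pi$, and index rows by $s$ in place of $(s,\pi(s))$. For $f\in[0,1]^S$, define
$$e(f)=\sum_sd(s)|(P_s-Q_s)f|,\qquad W(f)=\sum_sd(s)\big(\mathrm{Var}_{P_s}f+\mathrm{Var}_{Q_s}f\big).$$
The definition of $\psi$ implies $|x|\le\sqrt{v\,\psi(x,v)}+\psi(x,v)$. Membership of $Q$ in the set gives $\sum_sd(s)Z_s(Q,f)/n_s\le\Delta$. By the Cauchy–Schwarz inequality,
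$$\sum_sd(s)|(\hat P_s-Q_s)f|\le\Big(\Delta\sum_sd(s)\mathrm{Var}_{Q_s}f\Big)^{1/2}+\Delta.$$
Adding the same bound for $P$ yields
$$e(f)\le\sqrt{2\Delta W(f)}+2\Delta.\tag{5}$$

Now take $f=V_Q^\pi/H$ and $W=W(f)$. The Bellman equation gives $|f(s)-Q_sf|\le1/H$, so $(Q_sf)^2\ge f(s)^2-2/H$. The flow identity $d=(1-\gamma)\mu+\gamma\sum_sd(s)P_s$ gives $\sum_sd(s)(P_sf^2-f(s)^2)\le1/H$. Therefore
$$\sum_sd(s)\big(P_sf^2-(Q_sf)^2\big)\le3/H.$$
Replacing $P_sf^2$ by $Q_sf^2$ changes this sum by at most $e(f^2)$. Replacing $(Q_sf)^2$ by $(P_sf)^2$ instead changes it by at most $2e(f)$. Hence
$$W\le6/H+e(f^2)+2e(f).$$
Squaring is $2$-Lipschitz on $[0,1]$, so $W(f^2)\le4W$. Applying (5) to $f$ and $f^2$ gives
$$W\le6/H+4\sqrt{2\Delta W}+6\Delta\le6/H+W/2+22\Delta.$$
Thus $W\le12/H+44\Delta\le14/H$. Subtracting the two Bellman equations and using (5) once more,
$$|V_P^\pi(\mu)-V_Q^\pi(\mu)|=\gamma H^2\Big|\sum_sd(s)(P_s-Q_s)f\Big|\le H^2\big(\sqrt{28\Delta/H}+2\Delta\big)\le6\sqrt{H^3\Delta}.\qquad\blacksquare$$

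***Proof of Theorem 2.*** If $P\in\mathcal U^{\rm cpl}$, then Lemma 5 applied to $\pi^*$ shows that a robust policy $\hat\pi$ satisfies
$$V_P^{\hat\pi}(\mu)\ge\underline V^{\hat\pi}(\mu)\ge\underline V^{\pi^*}(\mu)\ge V_P^*(\mu)-6\sqrt{H^3\Delta}.\tag{6}$$
Here $\Delta\le\kappa\Gamma/n$. Together with Lemma 4, this proves (i).

For the lower bounds, choose $\lambda$ and $\theta$ as in (4). Let $\mu$ be uniform on a set $X'\subseteq X$ of size $\lceil2/\kappa\rceil\le k$, and let $O=X'\times\{1\}$. For any policy, the flow identity gives
$$d^\pi(s)\le\mu(s)+H\max_{s'\ne s,\,a}P_\sigma(s\mid s',a).$$
This is at most $\kappa/2+1/k\le\kappa$ on $X$, and at most $3/(4m)\le\kappa$ on $Y$. All instances below are therefore $\kappa$-diffuse.

For (ii), make $O$ a single block. If $n\le\kappa n_0/3$, then $N_O\le n_0$. By Lemma 2, the event $E_O$ has probability at least $1-\delta-\zeta$. On this event, Lemma 3 gives a loss greater than $\epsilon$.

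For (iii), use singleton blocks and let $n\le n_0$. By Lemma 2, with probability at least $1-\delta-S\zeta$, we have $P_\sigma\in\mathcal U$ and $E_z$ holds for every $z\in O$. For each $x\in X'$, replace the rows of $P_\sigma$ at $x$ by those of a kernel witnessing $E_{(x,1)}$. The resulting kernel belongs to the family, and by rectangularity it belongs to $\mathcal U$. Lemma 3 again gives a loss greater than $\epsilon$.

In both cases, some fixed $(\sigma,b)$ has at least the average failure probability. $\blacksquare$

In offline RL, $N$ pairs are drawn independently from a distribution $\nu$, each with one next state. The concentrability coefficient is $C^*=\max_sd^{\pi^*}(s)/\nu(s,\pi^*(s))$.

**Corollary 1 (*Offline data*).** For some $N=\tilde O(SC^*H^3/\epsilon^2)$, with probability at least $1-2\delta$, the set $\mathcal U^{\rm cpl}$ contains $P$ and its robust policies lose at most $\epsilon$. In contrast, let $\nu$ be uniform and $N\le cS^2AH^3/\epsilon^2$. Then every rectangular $\delta$-honest estimator leads to a loss greater than $\epsilon$, with probability at least $3/4-\delta$, on some instance with $C^*\le4A$.

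*Proof.* Conditionally on the sampled pairs, the counts are fixed, so Lemma 4 applies. With probability at least $1-\delta$, all $S$ pairs used by $\pi^*$ satisfy
$$n_z\ge\frac{N\nu(z)}{8\log(S/\delta)}.$$
This is trivial when the right side is at most one, and follows from Chernoff's bound otherwise. Thus $\Delta\le8\Gamma C^*\log(S/\delta)/N$, and (6) proves the first claim.

For the second claim, use the proof of Theorem 2(iii) with $\kappa=4/S$, which gives $C^*\le4A$. Let $N\le SAn_0/2$. Since $n_0\ge m/8$, Chernoff's bound gives $\mathbf P(N_z>n_0)\le e^{-n_0/6}\le\zeta$. The failure probability is therefore at least $1-\delta-2S\zeta$. $\blacksquare$

We finally return to the regret of Algorithm 1.

**Theorem 3 (*Optimal regret of robust DSEE*).** Let $0<\phi\le1/(3SA)$.

(i) Use $\mathcal U^{\rm hel}$ with $\delta=1/4$ and its robust Bellman policy. Let $\beta_j=2^j$, and end exploration epoch $j$ when every pair has at least $n_j=\lceil(H\Lambda)^{1/3}(\phi2^j)^{2/3}\rceil$ recorded samples. Then, uniformly over $\mathcal M(\phi,L)$,
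$$\mathbb E\mathbf R_T\le CH^{4/3}\Big(\frac{S+\log A}\phi\Big)^{1/3}T^{2/3}+O(T^{1/3}),$$
where the constant in the last term depends on $S,A,H,\phi,L$.

(ii) There is a finite $L_0=L_0(S,A,H,\phi)$ with the following property. For every $T\ge2SH/\phi$ and every choice of sets and epochs in Algorithm 1, some MDP in $\mathcal M(\phi,L_0)$ satisfies
$$\mathbf P\Big(\mathbf R_T\ge cH^{4/3}(S/\phi)^{1/3}T^{2/3}\Big)\ge\frac13.$$

*Proof.* (i) At most $J=\lceil\log_2(T+1)\rceil$ epochs begin by time $T$. By Lemma 1, the expected regret of exploitation is at most
$$\sum_{j\le J}2^j\cdot3\sqrt{2\Lambda H^3/n_j}\le CH^{4/3}(\Lambda/\phi)^{1/3}T^{2/3}.$$

Successive return times to a pair are independent and identically distributed, with mean at most $1/\phi$. Their second moment is at most $2L^2$, by the Markov property and the inequality $R^2\le2\sum_{t=0}^{R-1}(R-t)$. Bounding the largest deviation from the mean by the sum of the deviations over all pairs gives
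$$\mathbb E\tau_J\le n_J/\phi+SA\big(L+1+L\sqrt{2n_J}\big).$$
Step 1 takes at most $JL$ steps in expectation. Each exploration step costs at most $H$. Substituting $n_J$ and using $\Lambda=O(S+\log A)$ proves (i).

(ii) Use the hard family with $s_0\in X$, singleton blocks, $z=(s_0,1)$, $O=\{z\}$, and
$$\lambda=2pkA\phi\le p,\qquad\theta=\Big(\frac{mH}{\phi T}\Big)^{1/3}\le\frac12.$$

*Membership in the class.* The uniform policy leaves each state of $X$ with probability $p'=p(A-1)/A\in[p/2,p]$. Its stationary distribution is uniform on $X$, with total mass $\lambda/(\lambda+p')\ge kA\phi$. The set $Y$ has mass at least $1/3$, and each of its states carries at least a fraction $1/(4m)$ of that mass. Every pair thus has stationary probability at least $\phi$. Each transition probability is at least half its value at $\theta=0$, where the chain is irreducible. Hence the hitting and return times have a bound $L_0$ that is independent of $\theta$ and $\sigma$.

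*Cost of exploration.* At a state of $Y$, every nonzero action is worse than action $0$ by at least $1/2$, and the expected discounted stay is at least $H/2$. Every exploration step therefore has regret at least $H/8$.

*Information in a short record.* Each sojourn at $s_0$ contains $H/(A-1)$ plays of $z$ in expectation. On average, at most $1+t\lambda/k$ sojourns begin within $t$ recorded steps. Thus $\mathbb EN_z(t)\le H+4\phi t$. Put
$$t_0=\Big\lfloor\frac{n_0}{64\phi}\Big\rfloor=\Big\lfloor\frac{\theta T}{4096}\Big\rfloor.$$
Since $n_0\ge16H$, we have $\theta T/8192\le t_0\le T/2$, and Markov's inequality gives $\mathbf P(N_z(t_0)>n_0)\le1/8$.

Let $E^{(j)}$ be the event $E_z$ for the estimator $(\tau_j,\mathcal U_j)$, and let $I_j$ be the indicator of $\{\tau_j>t_0\}\cup E^{(j)}$. Honesty and Lemma 2 give
$$\mathbb EI_j\ge1-\tfrac14-\tfrac18-\zeta\ge\tfrac12.$$

*Regret.* Let $w_j$ be the fraction of the first $\lceil T/2\rceil$ exploitation steps that lie in epoch $j$. These weights are deterministic. The variable $I=\sum_jw_jI_j$ lies in $[0,1]$ and has mean at least $1/2$, so $\mathbf P(I\ge1/4)\ge1/3$.

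If at least $t_0$ of the first $T$ steps are exploratory, then $\mathbf R_T\ge Ht_0/8$. Otherwise, the first $\lceil T/2\rceil$ exploitation steps all occur by time $T$, and $\tau_j<t_0$ whenever $w_j>0$. For these epochs $I_j$ is the indicator of $E^{(j)}$, so Lemma 3 gives
$$\mathbf R_T\ge\frac T2\cdot\frac{\theta H}{256}\cdot I.$$
In either case, $I\ge1/4$ implies $\mathbf R_T\ge2^{-16}\theta HT$. Some fixed $(\sigma,b)$ therefore has this regret with probability at least $1/3$. Substituting $\theta$ completes the proof. $\blacksquare$

## V. Conclusions

We determined how far robust planning can be improved by redesigning a confidence set built from transitions. For $\log(A/\delta)=O(S)$, the sample bound of [1] can be reduced by a factor $H$ and by no more. The optimal worst-case regret of DSEE is then of order $H^{4/3}(S/\phi)^{1/3}T^{2/3}$ for large $T$. On $\kappa$-diffuse instances, rectangularity multiplies the sample size by $1/\kappa$, up to logarithms, and this factor can be of order $S$.

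Two questions remain. We do not know whether the factor $\log\bar n$ in the coupled bound can be removed. We also make no claim of efficient planning over $\mathcal U^{\rm cpl}$, since non-rectangular robust MDPs are hard in general [4].

## References

[1] P. Gupta and V. Srivastava, "Deterministic sequencing of exploration and exploitation for reinforcement learning," arXiv preprint, 2022.

[2] G. Iyengar, "Robust dynamic programming," *Math. Oper. Res.*, 2005.

[3] A. Nilim and L. El Ghaoui, "Robust control of Markov decision processes with uncertain transition matrices," *Oper. Res.*, 2005.

[4] W. Wiesemann, D. Kuhn and B. Rustem, "Robust Markov decision processes," *Math. Oper. Res.*, 2013.

[5] M. G. Azar, R. Munos and H. J. Kappen, "Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model," *Mach. Learn.*, 2013.

[6] A. Agarwal, S. Kakade and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," *COLT*, 2020.

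[7] G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei, "Settling the sample complexity of model-based offline reinforcement learning," *Ann. Statist.*, 2024.

[8] K. Panaganti, Z. Xu, D. Kalathil and M. Ghavamzadeh, "Bridging distributionally robust learning and offline RL: An approach to mitigate distribution shift and partial data coverage," arXiv:2310.18434.

[9] Y. Wang, J. Xiong and S. Zou, "Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach," *TMLR*, 2024.

[10] M. Uehara and W. Sun, "Pessimistic model-based offline reinforcement learning under partial coverage," *ICLR*, 2022.

[11] V. Gupta, "Near-optimal Bayesian ambiguity sets for distributionally robust optimization," *Manag. Sci.*, 2019.

[12] M. Petrik and R. H. Russel, "Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs," *NeurIPS*, 2019.

[13] E. Lobo, C. Cousins, Y. Zick and M. Petrik, "Percentile criterion optimization in offline reinforcement learning," *NeurIPS*, 2023.

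[14] C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu, "Reward-free exploration for reinforcement learning," *ICML*, 2020.

[15] L. Paninski, "A coincidence-based test for uniformity given very sparsely sampled discrete data," *IEEE Trans. Inf. Theory*, 2008.

[16] S. Mannor, O. Mebel and H. Xu, "Lightning does not strike twice: Robust MDPs with coupled uncertainty," *ICML*, 2012.

[17] T. Lattimore and M. Hutter, "PAC bounds for discounted MDPs," *ALT*, 2012.

[18] R. Agrawal, "Finite-sample concentration of the multinomial in relative entropy," *IEEE Trans. Inf. Theory*, 2020.
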